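# A Short Proof of the Pseudo Data Approximation in Robust Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shin and Lee (2016) showed that a penalized M-estimator of the slope in functional linear regression stays close to a penalized least squares estimator computed from pseudo data, and so has the least squares prediction rate when the loss is convex. We give a short, self-contained proof under their conditions of polynomial eigenvalue decay, a fourth moment bound on the predictor and a root-$n$ scale estimate. The nonlinear part of the estimating equation is dominated by one weighted covariance operator that is free of the parameter, and a variance calculation controls that operator. The score need only be Lipschitz and almost surely differentiable at the error, with mean zero and positive mean slope. If the score of the error is not almost surely zero, the squared distance between the least squares estimator and a suitable local minimizer is of smaller order than the least squares risk. An example shows that this proviso, absent from the original statement, cannot be dropped.

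**Key words and phrases:** Functional linear regression, M-type smoothing splines, non-convex loss, pseudo data, reproducing kernel Hilbert space.

## 1 Introduction

When a curve is used to predict a scalar, the usual starting point is the model

$$Y=\int_{\mathcal T}X(t)\beta_0(t)\,dt+\sigma\varepsilon. \tag{1}$$

Here $\mathcal T$ is a compact interval, $X$ is a centered random function with $E\int_{\mathcal T}X^2<\infty$, $\sigma>0$, $E\varepsilon=0$ and $E\varepsilon^2=1$. An intercept is added in Section 4.3. Crambes et al. (2009) and Yuan and Cai (2010) obtained rates for penalized least squares estimators of $\beta_0$. To limit the effect of outliers, Maronna and Yohai (2013) and Shin and Lee (2016) used other losses. Given independent copies $(x_i,y_i)$, $1\le i\le n$, of $(X,Y)$, the criterion of Shin and Lee is

$$\frac1n\sum_{i=1}^n\rho\left(\frac{y_i-\int_{\mathcal T}x_i(t)\beta(t)\,dt}{\hat\sigma}\right)+\lambda J(\beta), \tag{2}$$

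with a possibly non-convex loss $\rho$, a scale estimate $\hat\sigma>0$ and a quadratic penalty $J$.

Their main theorem places a stationary point of (2) near a least squares fit to unobservable pseudo data. The argument adapts that of Cox (1983) and imports the risk bounds of Yuan and Cai (2010). We rely here on the account in their article and have not consulted its online supplement. Kalogridis and Van Aelst (2019) used pseudo data for lower-rank splines, with a twice differentiable score and conditions on the leverages. Peng et al. (2024) treated Huber's loss with a diverging threshold, and Kalogridis (2026) treated convex losses in kernel regression. Both of these papers use symmetrization and contraction inequalities.

Our aim is to prove the theorem of Shin and Lee directly. We write the increment of the score as a difference quotient times the increment of the fit. Throughout the relevant ball, the error in replacing that quotient by the derivative is at most a weight that depends on one observation and not on the parameter. Uniformity over the ball then follows from an inequality between two quadratic forms. The only stochastic estimate required is the variance of an average of independent Hilbert space elements. We use no least squares risk bound, fixed point theorem, second order expansion or empirical process inequality.

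Several ingredients are borrowed. Pseudo data come from Cox (1983), and the simultaneous diagonalization from Yuan and Cai (2010). The penalized inner product is used by Shang and Cheng (2015). Hilbert–Schmidt bounds for regularized covariance operators are standard in ridge regression (Caponnetto and De Vito, 2007), and Peng et al. (2024) use one with parameter-dependent weights. Locating a root from the sign of the gradient on a sphere is classical (see Portnoy, 1984). So is bounding a Hessian by an envelope; Kuchibhotla (2018) gives related deterministic comparisons. Our contribution is to combine these so that one moment calculation suffices.

Section 2 fixes the setting, Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2 Robust Functional Linear Regression

Let $\beta_0$ belong to a reproducing kernel Hilbert space $\mathcal H$ with continuous kernel $K$ on $\mathcal T\times\mathcal T$. Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ with $\dim\mathcal H_0=L<\infty$, write $P_0,P_1$ for the orthogonal projections, and take $J(\beta)=\|P_1\beta\|_{\mathcal H}^2$. The functions $\eta_i=\int_{\mathcal T}x_i(u)K(u,\cdot)\,du$ satisfy $\langle\eta_i,\beta\rangle_{\mathcal H}=\int_{\mathcal T}x_i\beta$. With $\psi=\rho'$, the gradient of (2) on $\mathcal H$ is

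$$\Phi_{n\lambda}(\beta,\hat\sigma)=-\frac1{n\hat\sigma}\sum_{i=1}^n\psi\left(\frac{y_i-\langle\eta_i,\beta\rangle_{\mathcal H}}{\hat\sigma}\right)\eta_i+2\lambda P_1\beta .$$

Every local minimizer of (2) is a zero of this map. Every zero lies in $\mathcal H_0+\operatorname{span}\{P_1\eta_1,\dots,P_1\eta_n\}$.

Let $\Gamma$ be the covariance operator of $X$. We measure errors by

$$\|f\|_\Gamma^2=E\Big(\int_{\mathcal T}Xf\Big)^2,\qquad \|f\|_\lambda^2=\|f\|_\Gamma^2+\lambda J(f).$$

## 3 Asymptotic Properties

Put $b=E\psi'(\varepsilon)$. The pseudo data are $\tilde y_i=\langle\eta_i,\beta_0\rangle_{\mathcal H}+\sigma\psi(\varepsilon_i)/b$. Let $\tilde\beta_{n\lambda}$ be a measurably chosen minimizer of

$$\frac1n\sum_{i=1}^n\big(\tilde y_i-\langle\eta_i,\beta\rangle_{\mathcal H}\big)^2+\frac{2\lambda\sigma^2}{b}J(\beta), \tag{3}$$

and let $C_n=E\|\tilde\beta_{n\lambda}-\beta_0\|_\Gamma^2\in[0,\infty]$.

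The conditions of Shin and Lee (2016) are as follows, where $\asymp$ means equality of order.

- **(A1)** $\varepsilon$ and $X$ are independent.
- **(A2)** $\psi\in C^2(\mathbb R)$, the functions $\psi,\psi',\psi''$ are bounded, $E\psi(\varepsilon)=0$ and $b\ne0$.
- **(A3)** $\hat\sigma-\sigma=O_p(n^{-1/2})$.
- **(A4)** The kernel of $\mathcal H_1$ has eigenvalues $\kappa_k\asymp k^{-2r}$, where $r>1/2$.
- **(A5)** $\Gamma$ has eigenvalues $\pi_k\asymp k^{-2s}$, where $s>1/2$.
- **(A6)** $\lambda\asymp n^{-(2r+2s)/(2r+2s+1)}$.
- **(A7)** There is a constant $C\ge 1$ with $E(\int_{\mathcal T}Xf)^4\le C\|f\|_\Gamma^4$ for all $f\in\mathcal L_2$.
- **(A8)** $\|f\|_R^2=\|f\|_\Gamma^2+J(f)$ defines a norm on $\mathcal H$, with reproducing kernel $R$. The decreasingly ordered eigenvalues $\nu_k=(1+\gamma_k^{-1})^{-1}$ of $R^{1/2}\Gamma R^{1/2}$ satisfy $\gamma_k\asymp\pi_k\kappa_k$ as $k\to\infty$.

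The definition of $\tilde\beta_{n\lambda}$ already forces $b>0$. Indeed, $\mathcal H_1$ contains a nonzero function orthogonal to all the $\eta_i$, and if $b<0$ then (3) tends to $-\infty$ along its multiples. Hence (A2) implies the following condition, which we use in its place.

- **(A2′)** $\psi$ is Lipschitz and is differentiable at $\varepsilon$ with probability one, $E\psi(\varepsilon)=0$ and $b>0$.

Unlike (A2), this allows Huber's score when $\varepsilon$ has no atom at its corners. Probabilities of existence statements below may be read as inner probabilities.

**Theorem 1.** *Assume (A1), (A2′) and (A3)–(A8).*

*(i) For each $\tau>0$, with probability tending to one, (2) has a local minimizer $\hat\beta_{n\lambda}$ with $\|\hat\beta_{n\lambda}-\tilde\beta_{n\lambda}\|_\lambda^2\le\tau\lambda$.*

*(ii) If also $E\psi(\varepsilon)^2>0$, then $\liminf C_n/\lambda>0$. Consequently, for every $\delta>0$ and every $M>0$, and all large $n$,*

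$$P\Big[\Phi_{n\lambda}(\cdot,\hat\sigma)\text{ has a zero }\hat\beta_{n\lambda}\text{ with }\|\hat\beta_{n\lambda}-\tilde\beta_{n\lambda}\|_\Gamma^2\le\delta^{-2}MC_n\Big]\ge1-\delta. \tag{4}$$

Theorem 1 of Shin and Lee asserts (4) for some $M$. Since $M$ is arbitrary here, the squared distance between the estimators is negligible relative to $C_n$.

**Remark.** The condition $E\psi(\varepsilon)^2>0$ is not in their list, but (4) can fail without it. Take $\mathcal H_0=\{0\}$ and a Gaussian $X$, with $K$ and $\Gamma$ diagonal in the cosine basis and having eigenvalues $k^{-2r}$ and $k^{-2s}$. Let $\beta_0=0$, $\sigma=1$, $\hat\sigma=1+1/(n+1)$ and $\psi(y)=\sin(2\pi y)$, and let $\varepsilon=\pm1$ with equal probabilities. With $\lambda$ as in (A6), all of (A1)–(A8) hold and $b=2\pi$. The pseudo data vanish, so $\tilde\beta_{n\lambda}=0$ and $C_n=0$. The bound in (4) then forces $\hat\beta_{n\lambda}=0$, whereas almost surely

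$$\Phi_{n\lambda}(0,\hat\sigma)=-\frac{\sin(2\pi/\hat\sigma)}{n\hat\sigma}\sum_{i=1}^n\varepsilon_i\eta_i\ne0 .$$

The condition is automatic if $\varepsilon$ has no atoms, because $b>0$ and the zeros of $\psi$ at which $\psi'\ne0$ form a countable set.

**Theorem 2.** *Assume (A1), (A2′) and (A3)–(A8). For fixed $\tau$, any measurable choice of the local minimizer in Theorem 1(i) satisfies*

$$\|\hat\beta_{n\lambda}-\beta_0\|_\Gamma^2=O_p\big(n^{-(2r+2s)/(2r+2s+1)}\big),\qquad J(\hat\beta_{n\lambda}-\beta_0)=O_p(1).$$

*If $\psi$ is nondecreasing, the same holds for any measurable choice of a zero of $\Phi_{n\lambda}(\cdot,\hat\sigma)$.*

This contains Theorem 2 of Shin and Lee, which assumes $\psi'>0$. Their Theorems 3 and 4, on estimation error and on the scale estimate, are separate results that we do not reprove.

## 4 Proofs

### 4.1 A change of inner product

Dividing $\rho$ and $\lambda$ by $b$ changes neither estimator, so we assume $b=1$. Put

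$$a=2r+2s,\qquad m=n^{1/(a+1)},\qquad\mu=2\lambda\sigma^2,\qquad v=E\psi(\varepsilon)^2<\infty .$$

Then $\mu\asymp m^{-a}=m/n$, and $m^2/n\to0$ because $a>1$. Equip $\mathcal H$ with the inner product

$$(f,g)=E\Big(\int_{\mathcal T}Xf\int_{\mathcal T}Xg\Big)+\mu\langle P_1f,P_1g\rangle_{\mathcal H}.$$

From now on $\|\cdot\|$ denotes its norm and the associated operator norm. It is comparable to $\|\cdot\|_\lambda$, uniformly in $n$.

For each $n$ this norm is equivalent to $\|\cdot\|_{\mathcal H}$. To see this, write $c$ for constants that may change. Continuity of $K$ gives $\|f\|_\Gamma\le c\|f\|_{\mathcal H}$. By (A8), $\|\cdot\|_\Gamma$ is a norm on the finite dimensional space $\mathcal H_0$, so

$$\|P_0f\|_{\mathcal H}\le c\|P_0f\|_\Gamma\le c\{\|f\|_\Gamma+J(f)^{1/2}\}.$$

Define $z_i\in\mathcal H$ and the operators $V,Q$ by

$$(z_i,f)=\int_{\mathcal T}x_if,\qquad V=E(z_1\otimes z_1),\qquad (Qf,g)=\mu\langle P_1f,P_1g\rangle_{\mathcal H},$$

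where $(z\otimes z)f=(z,f)z$. Both operators are nonnegative, $V+Q=I$, and $(Vf,f)=\|f\|_\Gamma^2$.

The inclusion $\iota:(\mathcal H,\|\cdot\|_R)\to\mathcal L_2$ satisfies $\iota\iota^*=R$. The compact operator $\iota^*\Gamma\iota$ therefore has nonzero eigenvalues $\nu_k$. An orthonormal eigenbasis diagonalizes both $\|\cdot\|_\Gamma^2$ and $J$, with entries $\nu_k$ and $1-\nu_k$. Rescaling it, we find that the nonzero eigenvalues of $V$ are

$$p_k=\frac{\nu_k}{\nu_k+\mu(1-\nu_k)}=\frac1{1+\mu/\gamma_k},$$

with eigenvectors $e_k$ orthonormal for $(\cdot,\cdot)$. Here $\gamma_k=\infty$ for $k\le L$. Since $\gamma_k\asymp k^{-a}$ and $\mu\asymp m^{-a}$,

$$\sum_kp_k\le m+\mu^{-1}\sum_{k>m}\gamma_k=O(m),\qquad \#\{k:p_k\ge1/2\}\asymp m. \tag{5}$$

Almost surely $z_1\perp\ker V$, so Minkowski's inequality and (A7) give

$$E\|z_1\|^2\le(E\|z_1\|^4)^{1/2}\le\sum_k\{E(z_1,e_k)^4\}^{1/2}\le C^{1/2}\sum_kp_k=O(m). \tag{6}$$

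Now write $\beta=\beta_0+\sigma f$, $f_0=\beta_0/\sigma$, $\theta=\sigma/\hat\sigma$ and $u_i=(z_i,f)$. Criterion (2), and criterion (3) divided by $2\sigma^2$, become

$$\ell(f)=\frac1n\sum_i\rho\big(\theta(\varepsilon_i-u_i)\big)+\frac\mu2J(f_0+f),\qquad \tilde\ell(f)=\frac1{2n}\sum_i\big(\psi(\varepsilon_i)-u_i\big)^2+\frac\mu2J(f_0+f).$$

For weights $w=(w_1,\dots,w_n)$ let $V_n[w]=n^{-1}\sum_iw_i\,z_i\otimes z_i$, and put $V_n=V_n[1]$. The gradients of $\ell$ and $\tilde\ell$ for the new inner product are

$$G(f)=Q(f_0+f)-\frac1n\sum_i\theta\psi\big(\theta(\varepsilon_i-u_i)\big)z_i,\qquad \tilde G(f)=A_nf-\xi,$$

where

$$A_n=V_n+Q=I+(V_n-V),\qquad \xi=\frac1n\sum_i\psi(\varepsilon_i)z_i-Qf_0 .$$

Zeros of $G$ correspond to zeros of $\Phi_{n\lambda}(\cdot,\hat\sigma)$, since both are the stationary points of (2).

### 4.2 Two lemmas

**Lemma 1.** *Let $w_i=w_n(x_i,\varepsilon_i)$, where the functions $w_n$ are nonrandom, measurable and uniformly bounded. Then*

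$$\|V_n[w]-EV_n[w]\|=o_p(1),\qquad \|EV_n[w]\|\le(C\,Ew_1^2)^{1/2}.$$

*Proof.* The summands of $V_n[w]$ are independent, and $z_i\otimes z_i$ has Hilbert–Schmidt norm $\|z_i\|^2$. By (6),

$$E\|V_n[w]-EV_n[w]\|_{HS}^2\le n^{-1}E(w_1^2\|z_1\|^4)=O(m^2/n)\to0 .$$

For a unit vector $g$, the Cauchy–Schwarz inequality and (A7) give $|Ew_1(z_1,g)^2|\le(C\,Ew_1^2)^{1/2}$. ∎

Taking $w=1$ gives $\|A_n-I\|=\|V_n-V\|=o_p(1)$. By (A1), (6) and $Q^2\le Q$,

$$E\|\xi\|^2=\frac vnE\|z_1\|^2+\|Qf_0\|^2\le O(m/n)+\mu J(f_0)=O(\mu).$$

The function $\tilde f=(\tilde\beta_{n\lambda}-\beta_0)/\sigma$ solves $A_n\tilde f=\xi$. Hence

$$\|\tilde f\|=O_p(\sqrt\mu). \tag{7}$$

**Lemma 2.** *For each fixed $D>0$,*

$$\Delta_n(D):=\sup_{\|f\|\le D\sqrt\mu}\|G(f)-\tilde G(f)\|=o_p(\sqrt\mu).$$

*Proof.* Let $B$ bound both $|\psi(0)|$ and the Lipschitz constant of $\psi$. Define $q_i$ and $d_i$ by

$$\psi(\varepsilon_i-u_i)=\psi(\varepsilon_i)-\{\psi'(\varepsilon_i)+q_i\}u_i,\qquad d_i=\theta\psi\big(\theta(\varepsilon_i-u_i)\big)-\psi(\varepsilon_i-u_i),$$

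with $q_i=0$ if $u_i=0$. Then

$$\tilde G(f)-G(f)=V_n[1-\psi'(\varepsilon)]f-V_n[q]f+\frac1n\sum_id_iz_i. \tag{8}$$

The first operator in (8) has mean zero, by (A1) and $b=1$. Lemma 1 shows that its norm is $o_p(1)$.

For the second operator, define

$$\omega(y,h)=\sup_{0<|u|\le h}\left|\frac{\psi(y)-\psi(y-u)}u-\psi'(y)\right|,\qquad w_i=\omega\big(\varepsilon_i,D\sqrt\mu\,\|z_i\|\big),$$

with $\omega(y,0)=0$. For every $f$ in the ball we have $|q_i|\le w_i\le2B$, and $w_i$ does not involve $f$. Thus $|(V_n[q]g,g)|\le(V_n[w]g,g)$ for all $g$, and so

$$\sup_{\|f\|\le D\sqrt\mu}\|V_n[q]\|\le\|V_n[w]\|.$$

For any $h>0$, Markov's inequality gives

$$Ew_1^2\le E\omega(\varepsilon,h)^2+4B^2D^2h^{-2}\mu E\|z_1\|^2 .$$

The last term is $O(m^2/n)$ for fixed $h$. The first term on the right tends to zero as $h\downarrow0$, by dominated convergence. Hence $Ew_1^2\to0$, and Lemma 1 gives $\|V_n[w]\|=o_p(1)$.

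For the third term, (A3) gives $\theta-1=O_p(n^{-1/2})$. When $0<\theta\le2$,

$$|\theta\psi(\theta y)-\psi(y)|\le|\theta-1|\,\{|\psi(\theta y)|+B|y|\}\le3B|\theta-1|(1+|y|).$$

Also $n^{-1}\sum_i\varepsilon_i^2=O_p(1)$, and $n^{-1}\sum_iu_i^2\le\|V_n\|D^2\mu$ on the ball. Therefore $n^{-1}\sum_id_i^2=O_p(n^{-1})$ uniformly on the ball. Pairing with unit vectors and applying the Cauchy–Schwarz inequality,

$$\Big\|\frac1n\sum_id_iz_i\Big\|\le\|V_n\|^{1/2}\Big(\frac1n\sum_id_i^2\Big)^{1/2}=O_p(n^{-1/2}).$$

This is $o_p(\sqrt\mu)$ because $n\mu\asymp m\to\infty$. ∎

### 4.3 Proofs of the theorems

*Proof of Theorem 1.* (i) Fix $\tau_0\in(0,1)$. For $D>1$, let $\Omega_n$ be the event on which

$$\|A_n-I\|\le\tfrac12,\qquad\|\tilde f\|\le(D-1)\sqrt\mu,\qquad\Delta_n(D)<\tfrac12\tau_0\sqrt\mu .$$

By (7) and the two lemmas, $\liminf_nP(\Omega_n)\to1$ as $D\to\infty$. Since $\tilde G(\tilde f+h)=A_nh$, on $\Omega_n$ we have

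$$(G(\tilde f+h),h)\ge\tfrac12\|h\|^2-\Delta_n(D)\|h\|>0\qquad\text{whenever }\|h\|=\tau_0\sqrt\mu. \tag{9}$$

The criterion $\ell$ is a continuous function of finitely many bounded linear functionals plus a continuous convex function. It is therefore weakly lower semicontinuous, and attains its minimum on the closed ball of radius $\tau_0\sqrt\mu$ about $\tilde f$. By (9), moving inward from any boundary point decreases $\ell$. So the minimum is attained at an interior point $\hat f$, which is a local minimizer with $\|\hat f-\tilde f\|<\tau_0\sqrt\mu$.

This conclusion does not involve $D$, so it holds with probability tending to one. Set $\hat\beta_{n\lambda}=\beta_0+\sigma\hat f$ and take $\tau_0$ small to obtain (i).

(ii) Let $\Omega_n'$ be the event that $A_n$ is invertible and $\|A_n^{-1}V_nA_n^{-1}-V\|\le1/4$. It depends only on $x_1,\dots,x_n$, and $P(\Omega'_n)\to1$ by Lemma 1. On this event, given the $x_i$, the vector $\tilde f=A_n^{-1}\xi$ has covariance operator $(v/n)A_n^{-1}V_nA_n^{-1}$. Thus $(\tilde f,e_k)$ has conditional variance at least $v/(4n)$ whenever $p_k\ge1/2$. By (5),

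$$C_n=\sigma^2E\sum_kp_k(\tilde f,e_k)^2\ge\sigma^2P(\Omega_n')\,\frac v{8n}\,\#\{k:p_k\ge1/2\}\asymp\frac mn\asymp\lambda .$$

So $C_n\ge c_0\lambda$ for some $c_0>0$ and all large $n$. Part (i) with $\tau=\delta^{-2}Mc_0$ now gives (4). ∎

*Proof of Theorem 2.* Theorem 1(i) and (7) give $\|\hat\beta_{n\lambda}-\beta_0\|_\lambda^2=O_p(\lambda)$, which is the first assertion. If $\psi$ is nondecreasing, then $\ell$ is convex and $t\mapsto(G(\tilde f+th),h)$ is nondecreasing. On $\Omega_n$, (9) makes this function positive for all $t\ge1$. Hence every zero of $G$ lies within $\tau_0\sqrt\mu$ of $\tilde f$, and (7) applies again. ∎

**Remark.** The proof never uses $Ez_1=0$, so it extends to an uncentered $X$ and an unpenalized intercept $\alpha$ in (1)–(3) and in the pseudo data, with (A7) imposed on $X-EX$. Write the linear predictor as $\alpha'+\int_{\mathcal T}(X-EX)\beta$, where $\alpha'=\alpha+\int_{\mathcal T}\beta\,EX$. Work in $\mathbb R\oplus\mathcal H$, adding $\alpha'^2$ to the squared norm. Then $V$ gains one eigenvalue equal to one, and the fourth moment bound holds with $8C$ in place of $C$. The only other change is to omit the new coordinate from the lower bound for $C_n$.
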